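# Every rational polytope of encoding length $L$ is a face of the odd cycle relaxation in $\mathcal O(\sqrt L)$ variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Chvátal–Gomory closure of the McCormick relaxation gives strong bounds for nonconvex quadratic programs with box constraints. It has compact formulations, but these are slow to solve. We show that the closure contains general linear programming. Every polytope $\{y\ge 0\mid My=b\}$ with integer data of sparse encoding length $L$ is affinely isomorphic to a face of the closure for a dense instance with only $\mathcal O(\sqrt L)$ variables. Equivalently, it is a face of the metric polytope on $\mathcal O(\sqrt L)$ points. The order $\sqrt L$ is best possible, and the construction takes nearly linear time. Hence an algorithm that computes the closure bound in time $\mathcal O(n^\theta)$, $\theta\ge2$, decides the feasibility of arbitrary linear programs in time $L^{\theta/2}$, up to logarithmic factors. A corresponding statement holds for approximate solutions of high accuracy. It also follows that the largest denominator of a vertex of the metric polytope on $n$ points is $2^{\Theta(n^2)}$.

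**Keywords** Nonconvex quadratic programming · Chvátal–Gomory closure · Metric polytope · Universality · Linear programming

## 1 Introduction

De Vries and Perscheid [12] compute lower bounds for the nonconvex quadratic program with box constraints,

$$\min\ \tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad x\in[0,1]^n,\tag{BoxQP}$$

by adding all $A$-odd cycle inequalities to its McCormick relaxation. These inequalities describe the Chvátal–Gomory closure [7, 8]. The extended formulation in [12] has $\mathcal O(|E|n)$ inequalities, where $E$ is the off-diagonal support of $Q$. The earlier one of Boros et al. [8] has $\mathcal O(n^3)$. The bounds are strong but expensive: the largest instances in [12], with $n=125$, took up to two hours.

Both ingredients of the bound are cheap on their own. For zero diagonal, the McCormick bound is a maximum flow computation [9], and separating the $A$-odd cycle inequalities is a shortest path computation [3, 12]. One may therefore hope for a similarly fast algorithm for the closure. We show that such an algorithm would be a solver for general linear programs, and a much faster one than any we know.

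Let $My=b$ be an integer system of sparse encoding length $L$, as defined in Sect. 2. We prove the following.

1. If $\{y\ge0\mid My=b\}$ is bounded, it is affinely isomorphic to a face of the closure for the complete graph on $\mathcal O(\sqrt L)$ vertices (Theorem 3.1). This order is optimal in the worst case (Corollary 4.3).
2. If the closure bound can be computed in time $\mathcal O(n^\theta)$ with $\theta\ge2$, then the feasibility of $My=b$, $y\ge0$ can be decided in time $\tilde{\mathcal O}(L^{\theta/2})$. The reduction produces polynomially bounded coefficients and also transfers approximate solutions (Theorem 4.1 and Corollary 4.2).
3. The largest denominator of a vertex of the closure for $K_n$ is $2^{\Theta(n^2)}$ (Corollary 4.3).
4. With $\mathcal O(L)$ variables, the first statement holds for graphs of maximum degree seven (Theorem 5.1).

Here $\tilde{\mathcal O}$ hides logarithmic factors. In particular, any exponent $\theta<4$ would solve sparse linear programs in subquadratic time. To our knowledge this has not been achieved even for sparse linear equations, cf. [10, 21]. For comparison, the method of Lee and Sidford [19], applied to the formulation of [8], needs $\tilde{\mathcal O}(n^5\log(1/\varepsilon))$ arithmetic operations for accuracy $\varepsilon$.

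The main difficulty is that a linear program with $\Theta(n^2)$ elementary constraints has to fit on $n$ vertices, so no constraint can have vertices of its own. We store the variables on edges and use $\Theta(n^2)$ edge-disjoint triangles as adders. By the theorem of Ruzsa and Szemerédi [24], so many triangles create further, unwanted ones. We neutralize these by quadratic offsets. A routing network on $\mathcal O(n)$ vertices then connects the adders and corrects the offsets along the way.

## 2 Previous work and notation

Billera and Sarangarajan [6] showed that all 0/1-polytopes are faces of asymmetric traveling salesman polytopes. De Loera and Onn [11] represented all rational polytopes as three-way transportation polytopes. Their tables are fractional triangle decompositions of weighted tripartite graphs, and thus closely related to the duals of the programs studied here. Itai [17] reduced linear programming to directed two-commodity flow, and Ding et al. [14] did so in nearly linear time with error control.

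Closest to our work are Průša and Werner [22, 23], who give linear-time reductions from linear programming to the relaxations of several $\mathcal{NP}$-hard problems. Splitting a linear system into additions, as we do in Lemma 3.3, is standard in this literature, and Sect. 5 follows its approach. All these constructions spend at least one vertex or index per non-zero of the system. The new point of Theorem 3.1 is that the square root suffices.

Avis [2] and Laurent [18] constructed extreme rays of the metric cone and vertices of the metric polytope from path metrics of graphs, see also [13]. We are not aware of an earlier lower bound of the form $2^{\omega(n)}$ on the denominators. Expanding a square into pairwise terms, as in (5) below, is a device of Abboud et al. [1] in the spirit of Behrend [4].

Let $G$ be the graph on $\{1,\dots,n\}$ with edge set $E=\{ij\mid i\ne j,\ Q_{ij}\neq0\}$. All our instances have zero diagonal. The McCormick relaxation consists of the points $(x,X)$ with

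$$\max\{0,x_i+x_j-1\}\le X_{ij}\le\min\{x_i,x_j\}\qquad\forall\, ij\in E.$$

Put $w^B_{ij}=x_i+x_j-2X_{ij}$ and $w^A_{ij}=1-w^B_{ij}$. For a simple cycle $E^A\,\dot\cup\,E^B$ with $|E^A|$ odd, the *$A$-odd cycle inequality* is

$$\sum_{ij\in E^A}w^A_{ij}+\sum_{ij\in E^B}w^B_{ij}\ge1.\tag{1}$$

We write $\mathrm{CG}(G)$ for the McCormick relaxation with all inequalities (1) added. The *closure bound* is

$$z^\bullet=\min\Big\{\sum_{ij\in E}Q_{ij}X_{ij}+c^Tx\ \Big|\ (x,X)\in \mathrm{CG}(G)\Big\}.$$

The *metric polytope* $\mathrm{MET}_n$ has one coordinate for each pair of $n\ge3$ points. It is defined by the triangle and perimeter inequalities

$$d_{uv}\le d_{uw}+d_{wv},\tag{2}$$

$$d_{uv}+d_{uw}+d_{wv}\le2.\tag{3}$$

If (2) is tight, we say that $w$ is *between* $u$ and $v$. By [8], see also [13], the substitution $d_{0i}=x_i$, $d_{ij}=w^B_{ij}$ is an affine isomorphism from $\mathrm{CG}(K_n)$ onto $\mathrm{MET}_{n+1}$. Moreover, $\mathrm{MET}_n$ is isomorphic to the face $d_{n,n+1}=0$ of $\mathrm{MET}_{n+1}$.

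Throughout, $My=b$ is an integer system in $y\in\mathbb R^m$, the matrix $M$ has no zero column, and $(M\,|\,b)$ has $\nu\ge2$ non-zero entries. Logarithms are binary. The *sparse encoding length* is

$$L=\sum_g\big(\lceil\log(|g|+1)\rceil+\lceil\log\nu\rceil\big),$$

where $g$ runs over these entries. Let $a\le 2^L$ be the largest $\ell_1$-norm of a row of $(M\,|\,b)$, and let $\kappa=\lceil\log a\rceil$. For an integer $\beta\ge0$ we put

$$P=\{y\mid My=b,\ 0\le y_j\le2^\beta\ \forall j\},\qquad \Lambda=L+\beta.$$

**Remark 2.1** By Cramer's rule, all basic solutions of $My=b$, $y\ge0$ have entries at most $\prod_g(|g|+1)\le2^L$. So for $\beta=L$, the set $P$ is nonempty if and only if $\{y\ge0\mid My=b\}$ is nonempty. The two sets coincide if the latter is bounded.

We need two known facts.

**Lemma 2.2** (Beneš [5], Waksman [25]) *Every permutation of $\{0,1\}^D$ is a composition of $2D-1$ permutations, the $s$-th of which changes only bit number $\min\{s,2D-s\}$. They can be found in $\mathcal O(D2^D)$ steps.*

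**Lemma 2.3** (cf. [2]) *Let $S,T$ be disjoint triples of points, and let $d$ be a real function on pairs such that every point of either triple is between any two points of the other. Then the nine values between $S$ and $T$ are equal to one number $\rho$, and the six values inside $S$ and $T$ are $2\rho$.*

*Proof* For $t\in T$, the three equations $d_{ss'}=d_{st}+d_{s't}$ determine the values $d_{st}$ from those inside $S$. So $d_{st}$ does not depend on $t$. By symmetry, it does not depend on $s$. □

## 3 Universality of the closure

**Theorem 3.1** *Given $M$, $b$ and $\beta$, one can compute in time $\tilde{\mathcal O}(\Lambda)$ a number $n=\mathcal O(\sqrt\Lambda)$, a set $\mathcal I$ of $\mathcal O(n^2)$ inequalities (2) and (3), pairs $e_1,\dots,e_m$, and integers $\lambda,\mu_1,\dots,\mu_m$ with the following property. If $F$ is the face of $\mathrm{MET}_n$ on which all inequalities of $\mathcal I$ are tight, then*

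$$y_j=2^{\beta+\kappa}(\lambda d_{e_j}-\mu_j),\qquad j=1,\dots,m,\tag{4}$$

*is a bijection from $F$ onto $P$. Every pair of points occurs in some inequality of $\mathcal I$.*

The case $P=\emptyset$ is included. The theorem follows from Lemmas 3.3, 3.4, 3.6 and 3.7.

### 3.1 Lists of additions

**Definition 3.2** An *addition list* is a sequence of constraints, called *gates*, of the form $u+v=w$ or $u+v\ge w$. Here $u,v,w$ are variables, not necessarily distinct. Two special variables $\mathbf 0$ and $\mathbf 1$ have the values 0 and 1. The three places of a gate are its *ports* of *types* 1, 2 and 3. A *link* joins two consecutive occurrences of a variable among the ports of one type.

**Lemma 3.3** *There is an addition list with $\mathcal O(\Lambda)$ gates, containing variables $\hat y_1,\dots,\hat y_m$, with the following properties.*

*(a) The map $y=2^{\beta+\kappa}\hat y$ is a bijection from its solutions onto $P$. In every solution all values lie in $[-1,1]$.*

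*(b) The variables $\hat y_j$ occur only in ports of type 1, and in at most $2\nu$ gates, called loads. Call their links far and all other links near. Every gate is spanned by $\mathcal O(1)$ near links, counting those that end at it.*

*(c) The list is equivalent to the system with one unknown $\sigma_\pi$ for each port $\pi$, subject to the gates, equality along the links, and prescribed values 0 or 1 for three ports. These three ports have type 1 or 2, lie among the first $\mathcal O(1)$ gates, and precede all loads. Every port of an inequality gate is an end of a link.*

*Proof* Begin with the gates $\mathbf 0+\mathbf 0=\mathbf 0$ and $\mathbf 1+\mathbf 0=\mathbf 1$. Put $t_0=\mathbf 1$ and append $t_r+t_r=t_{r-1}$ for $r=1,\dots,\beta+\kappa$, so that $t_r=2^{-r}$. To *load* $\hat y_j$ means to append $\hat y_j+\mathbf 0=v$ with a new variable $v$. For every $j$, load $\hat y_j$ and append $v+\mathbf 0\ge\mathbf 0$ and $t_\kappa+\mathbf 0\ge v$. This expresses $0\le\hat y_j\le2^{-\kappa}$.

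Next treat the equations $\sum_jM_{ij}\hat y_j-b_it_{\beta+\kappa}=0$ one after another. Keep a partial sum $s$, initially $\mathbf 0$. For a term with coefficient $g\neq0$, load $\hat y_j$ into $v$, or let $v=t_{\beta+\kappa}$ for the last term. Compute $p=|g|v$ from the binary digits of $|g|$ by doubling and adding $v$, with a new variable for each result. Define the next partial sum $s'$ by $s+p=s'$ if $g>0$, and by $s'+p=s$ if $g<0$. Close the equation with $s+\mathbf 0=\mathbf 0$.

Finally, after each gate insert the redundant gates $v+\mathbf 0=v$ and $\mathbf 0+v=v$ for every variable $v$ in it other than the $\hat y_j$.

The list has $\mathcal O(\Lambda)$ gates. All variables are affine functions of $\hat y$, and all products and partial sums have absolute value at most $a2^{-\kappa}\le1$. This gives (a).

At any place in the list, only $\mathcal O(1)$ variables other than the $\hat y_j$ occur both before and after it, namely $\mathbf 0$, $t_\kappa$, $t_{\beta+\kappa}$ and the current $t_r$, $v$, $p$, $s$. Together with $m\le\nu$, this gives (b).

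For (c), prescribe 0 for ports 1 and 2 of the first gate, and 1 for port 1 of the gate $\mathbf 1+\mathbf 0=\mathbf 1$. The links give every variable one value per type. The redundant gates force these values to agree, and they provide a link for every port of an inequality gate. □

### 3.2 Placing and routing

Since $\nu\log\nu\le\Lambda$, we have $\nu=\mathcal O(\Lambda/\log\Lambda)$. Hence there are powers of two $N\ge4$ and $\ell$ with $N=\mathcal O(\sqrt\Lambda)$ and $\log N\le\ell<2\log N$, such that $N^2$ is at least the number of gates plus $2\nu\ell$.

Order the *cells* $(i,j)\in\{0,\dots,N-1\}^2$ along a snake: by increasing $j$, with $i$ increasing for even $j$ and decreasing for odd $j$. The *window* $(u,j)$ consists of the $\ell$ consecutive cells $(i,j)$ with $\lfloor i/\ell\rfloor=u$. Put the gates into the cells in order, skipping the rest of the current window after each load. All gates fit, and each window contains at most one load.

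Each port of the gate in cell $(i,j)$ gets a *position*, and each type gets a quadratic form:

| type $t$ | position $(p,q)$ | $\varphi_t(p,q)$ |
|---|---|---|
| 1 | $(i,\ j)$ | $p^2+2pq$ |
| 2 | $(i+j,\ j)$ | $(p-q)^2$ |
| 3 | $(i,\ i+j)$ | $2pq$ |

Different ports of one type have different positions, so we identify a port with its position. The forms satisfy

$$\varphi_1(i,j)+\varphi_2(k,j)-\varphi_3(i,k)=(i+j-k)^2.\tag{5}$$

A *gain graph* is a digraph with integer gains on its arcs, where loops and parallel arcs are allowed. Let $H,H'$ be gain graphs. A *walk* in $H\square H'$ moves through pairs $(p,q)$ of their vertices. Each step moves $p$ along an arc of $H$ or $q$ along an arc of $H'$. An arc may be used backwards, which negates its gain.

**Lemma 3.4** *For each type $t$ there are gain graphs $H,H'$ with $\mathcal O(N)$ vertices and arcs, both containing the vertices $0,\dots,2N-1$, and there is a walk from $\pi$ to $\pi'$ for each link $\pi\pi'$ of type $t$, such that:*

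*(a) the gains on this walk add up to $3\varphi_t(\pi')-3\varphi_t(\pi)$, and all partial sums are $\mathcal O(N^2)$ in absolute value;*

*(b) all walks together visit each pair $(p,q)$ only $\mathcal O(1)$ times;*

*(c) the absolute value of every gain is $\mathcal O(N)$ or a power of two of size $\mathcal O(N^2)$.*

*Proof* *Near links.* Write $3\varphi_t(p,q)=f(p)+f'(q)+\alpha pq$, where $f,f'$ are the pure square terms and $\alpha=\pm6$. Give $H$ the arcs $p\to p+1$ of gain $f(p+1)-f(p)$, and a loop of gain $\alpha p$ at every $p$. Define $H'$ in the same way from $f'$.

A *unit move* from $(p,q)$ to $(p+1,q)$ uses the arc $p\to p+1$ and then the loop at $q$. Its gain is exactly the increase of $3\varphi_t$. Unit moves in the other three directions are analogous. The positions of consecutive cells differ by at most one in each coordinate, so a near link can follow the snake with at most two unit moves per cell. By Lemma 3.3(b), these walks visit each pair $\mathcal O(1)$ times.

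*Far links.* These exist only for $t=1$. Direct each far link from the earlier to the later load. Since every window contains at most one load, the links define a partial permutation of the windows. Extend it to a permutation.

Regard a window $(u,j)$ as a string of $D=\log(N^2/\ell)$ bits, listing first the bits of $j$, starting from the least significant one. Apply Lemma 2.2, and let $b_s$ be the bit that may change in stage $s$. Put $T=2D+\lceil\log(9N^2)\rceil$, and add to $H$ the vertices $[u,s]$ for $0\le u<N/\ell$ and $0\le s\le T$. Since $T=\mathcal O(\ell)$, these are $\mathcal O(N)$ vertices. Add the following arcs of gain zero:

- $\ell u\to[u,0]$, $[u,T]\to\ell u$, and $[u,s-1]\to[u,s]$;
- $[u,s-1]\to[u',s]$, if $s\le2D-1$, the bit $b_s$ belongs to $u$, and $u'$ arises from $u$ by flipping it;
- in $H'$, an arc from every $q<N$ to the cyclic shift by one place of its $\log N$ bits, and an arc to the number obtained by flipping its least significant bit.

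For $s\ge2D$, add two further arcs $[u,s-1]\to[u,s]$ with gains $\pm2^{s-2D}$.

The walk of a far link first goes by unit moves inside its window $(u,j)$ to $(\ell u,j)$, and then to $([u,0],j)$. It then follows the $2D-1$ stages. During stage $s$, its second coordinate holds the current $j$, cyclically shifted so that bit $\min\{b_s,\log N\}$ is the least significant one. The shifts of consecutive stages differ by at most one place, and the first and last stages have no shift. A stage therefore consists of one step in $H$, at most one shift, and at most one flip in $H'$. After each of these three moves, different walks are at different pairs, because every stage is a permutation.

The walk is now at $([u',2D-1],j')$, where $(u',j')$ is its target window. The number $3\varphi_1(\ell u',j')-3\varphi_1(\ell u,j)$ has absolute value at most $9N^2$. On the remaining levels, the walk collects exactly this gain by following its binary expansion. It then returns to $(\ell u',j')$ and reaches its target by unit moves inside the window. Every window is used by at most one starting and one ending walk. Hence (a)–(c) hold. □

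### 3.3 From walks to triangles

**Definition 3.5** A *scheme* is a simple graph whose edges are classified as *short* or *long*. A triangle with two short edges $e,f$ and one long edge $g$ is *critical*. Some critical triangles are *marked*, and some short edges are *fixed* to prescribed values. A *solution* is a real vector $\delta$ on the edges that takes the prescribed values and satisfies

$$\delta_g\le\delta_e+\delta_f$$

on every critical triangle, with equality on the marked ones.

**Lemma 3.6** *There are a number $\eta=2^{-h}$ with $1/\eta=\Theta(N^2)$ and a 10-colorable scheme with $\mathcal O(N)$ vertices and $\mathcal O(N)$ fixed edges, such that:*

*(a) every port $\pi$ is an edge, and the equations*

$$\delta_\pi=\eta\,\big(3\varphi_t(\pi)+\sigma_\pi\big)\qquad(\pi\text{ of type }t)\tag{6}$$

*define an affine bijection between the solutions of the scheme and those of the addition list;*

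*(b) all solutions have entries in $[-1,1]$;*

*(c) every prescribed value lies in $[-1,1]$, and is either $\eta z$ for an integer $z$ with $|z|=\mathcal O(N)$, or $\pm2^{-r}$ with $0\le r\le h$;*

*(d) every edge is fixed or lies in a marked triangle.*

*Proof* *Arrays.* Fix a type $t$, and let the constant $C$ bound the number of visits in Lemma 3.4(b). Take copies $p^0,\dots,p^C$ of every vertex of $H$ as *rows*, and copies $q^0,\dots,q^C$ of every vertex of $H'$ as *columns*. The *array* of type $t$ is a bipartite graph between rows and columns. Its edges are short for $t=1,2$ and long for $t=3$.

A port at $(p,q)$ is the edge $p^0q^0$. Give the ends of all walks the number 0, and give the other visits to $(p,q)$ distinct numbers $s\in\{1,\dots,C\}$. For visit $s\ge1$, add the three edges $p^sq^0$, $p^sq^s$, $p^0q^s$ and require them to have equal values. For a step of gain $\gamma$ from visit $s$ to visit $s'$, require

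$$\delta(p'^{\,s'}q^0)-\delta(p^sq^0)=\eta\gamma\qquad\text{or}\qquad\delta(p^0q'^{\,s'})-\delta(p^0q^s)=\eta\gamma,$$

according to whether the step moves $p$ to $p'$ in $H$ or $q$ to $q'$ in $H'$.

Different visits with positive numbers have different edges. So the requirements along a walk determine the values of its edges from the first port. By Lemma 3.4(a) and (6), they impose exactly one condition on the ports, namely $\sigma_\pi=\sigma_{\pi'}$.

*Helpers.* Every requirement has the form

$$\delta_{v'w}-\delta_{vw}=\eta\gamma,\tag{7}$$

where $v\neq v'$ lie on one side of the array and $w$ on the other. (For a loop we have $s\neq s'$, since the ends of a link have different positions.) Only $\mathcal O(N)$ different triples $(v,v',\gamma)$ occur.

For each such triple, add one *helper* vertex $z$ with fixed short edges $zv$ and $zv'$. In a short array, fix $\delta_{zv}=\eta\gamma$ and $\delta_{zv'}=0$. In the long array, fix $\delta_{zv}=0$ and $\delta_{zv'}=\eta\gamma$. For every $w$ for which (7) is required, add the edge $zw$, which is long in a short array and short in the long array. Mark the critical triangles $zvw$ and $zv'w$. Their two equations determine $\delta_{zw}$, and eliminating it leaves (7).

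*Gates.* Let $I,J,K$ be three disjoint copies of $\{0,\dots,2N-1\}$. Identify the rows $p^0$ and the columns $q^0$ with $p,q\in\{0,\dots,2N-1\}$ with $I$ and $J$ in array 1, with $K$ and $J$ in array 2, and with $I$ and $K$ in array 3. All other vertices stay private to their array. The gate in cell $(i,j)$ is now the critical triangle $(i,j,i+j)\in I\times J\times K$. Mark it if the gate is an equation. Fix the three ports from Lemma 3.3(c) according to (6).

The sets $I,J,K$, the six sets of private rows and columns, and the set of helpers are independent. So the scheme is 10-colorable.

*All triangles.* No two rows and no two columns of one array are adjacent. Hence the triangles through helpers are exactly the marked triangles $zvw$ and $zv'w$. Every other triangle is a triple $(i,j,k)\in I\times J\times K$ whose edges are ports $\pi_1,\pi_2,\pi_3$ of types 1, 2, 3. By (5) and (6), its inequality reads

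$$3(i+j-k)^2+\sigma_{\pi_1}+\sigma_{\pi_2}-\sigma_{\pi_3}\ge0.$$

If $k=i+j$, the three ports belong to the gate in cell $(i,j)$, and the triangle expresses this gate. If $k\neq i+j$, the inequality holds for every solution of the list, because all $|\sigma_\pi|\le1$. With Lemma 3.3(c), this proves (a) and (d).

All entries of solutions and all prescribed values are $\mathcal O(\eta N^2)$ in absolute value. A suitable $h=2\log N+\mathcal O(1)$ therefore gives (b) and, with Lemma 3.4(c), also (c). □

### 3.4 From triangles to a face

**Lemma 3.7** *For the scheme of Lemma 3.6 there are $n=\mathcal O(N)$ and a set $\mathcal I$ of $\mathcal O(n^2)$ inequalities (2) and (3), in which every pair occurs, such that the face of $\mathrm{MET}_n$ defined by $\mathcal I$ is mapped bijectively onto the solutions of the scheme by*

$$\delta_e=63d_e-8\quad(e\text{ short}),\qquad\delta_e=63d_e-16\quad(e\text{ long}).$$

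*Proof* We multiply all distances by 63, so that (3) bounds perimeters by 126. Short edges will have length $8+\delta_e$ and long edges $16+\delta_e$. The inequality of a critical triangle is then an inequality (2).

*Step 1: Generating the prescribed values.* A *copier* between two disjoint short edges $uv$ and $u'v'$ consists of six triples $T_1,\dots,T_6$ with $u\in T_1$, $v\in T_2$, $u'\in T_5$ and $v'\in T_6$. Its other 14 vertices are new. Pairs inside a triple are long edges, consecutive triples are completely joined by short edges, and all critical triangles of the copier are marked.

By Lemma 2.3, the marked equations say precisely that all short edges of the copier have one value $\rho$ and all long edges have the value $2\rho$. A copier adds no edge between old vertices, and it creates no triangles other than its own.

For short edges $e_1,\dots,e_4$, not necessarily distinct, we can now impose

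$$\delta_{e_1}+\delta_{e_2}=\delta_{e_3}+\delta_{e_4}.\tag{8}$$

To do so, take two marked triangles on four new vertices that share their long edge, and join their four short edges to $e_1,\dots,e_4$ by copiers.

Add vertices $o,o',o''$ and short edges $oo'$ and $oo''$, fixed to 0 and 1. With the value 0 available, (8) can halve, add and negate, each time producing the result on a new short edge. We produce $2^{-1},\dots,2^{-h}=\eta$ by halving, the required multiples of $\eta$ by repeatedly adding $\eta$, and then the negatives of these numbers. This takes $\mathcal O(N)$ operations, with all results in $[-1,1]$. Finally, join every originally fixed edge by a copier to the edge that carries its value.

Let $V$ be the vertex set of the enlarged scheme, so $|V|=\mathcal O(N)$. Only $oo'$ and $oo''$ still need to be fixed. The solutions are the old ones, extended by constants in $[-2,2]$, and all edges at $o,o',o''$ are constant. The new vertices of copiers have degree at most eight, and apart from them we added only components with at most four vertices. So the graph is still 10-colorable.

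*Step 2: The non-edges.* For every $v\in V$ and every color, form the set consisting of $v$ and all its non-neighbors of that color. These $10|V|$ sets are independent, and every non-edge is contained in one of them. For each of these sets $S$, add a triple of new points, called *hubs*. Let $U$ consist of $V$ and all hubs. Given a solution $\delta$, define the following distances on $U$.

| pair | distance |
|---|---|
| short edge $e$ | $8+\delta_e$ |
| long edge $e$ | $16+\delta_e$ |
| non-edge in $V$ | 12 |
| hub of $S$ and $v\in S$ | 6 |
| hub of $S$ and $v\in V\setminus S$ | 12 |
| hubs of different triples | 6 |
| hubs of the same triple | 12 |

All distances lie in $[6,18]$, and only long edges exceed 12. So (2) can fail only if $uv$ is a long edge. If $uw$ and $wv$ are both short edges, the triangle is critical and (2) holds. Otherwise one of these two distances is at least 12. For a hub $w$, this uses that its set is independent. The sum is then at least 18, and (2) holds again. Thus we have a metric on $U$.

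*Step 3: The scale.* Take a tree consisting of three paths of length 21 from a common center, with all edges of length $\frac12$. Replace every node by a triple of points, and every edge by all nine edges between the two triples. Let $W$ be the resulting shortest path metric. It has constant size.

Identify $o,o',o''$ with points of $W$ on the three different paths, at depths $\frac52$, $\frac{11}2$ and $\frac{13}2$. Their mutual distances are 8, 9 and 12, both in $W$ and in $U$. Glue the two spaces by

$$d_{uw}=\min_{t\in\{o,o',o''\}}(d_{ut}+d_{tw})\qquad(u\in U\setminus W,\ w\in W\setminus U).\tag{9}$$

Gluing along a common subspace gives a metric $d^\delta$ on $n=\mathcal O(N)$ points. The distances (9) do not depend on $\delta$, because all distances in $U$ from $o,o',o''$ are constant. So $d^\delta$ is an affine function of $\delta$.

Every point is within distance 21 of a fixed copy of the center. For points of $U$ this follows from $18+\frac52\le21$. Hence all perimeters are at most 126.

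*Step 4: The face.* Let $\mathcal I$ consist of the following inequalities:

1. the triangle inequalities of all marked triangles;
2. all tight triangle inequalities inside $W$, and the perimeter inequality for three points at the ends of the three paths;
3. for each triple of hubs and each point at distance 6 from them, the three inequalities whose tightness puts this point between two of the hubs;
4. for each non-edge in $V$, and for each pair of a hub and a vertex at distance 12, one inequality with a hub between the two points;
5. for each pair in (9), one inequality with a minimizing $t$ between the two points.

The hub in item 4 can be taken from a set containing the non-edge or the vertex, respectively. There are $\mathcal O(n^2)$ inequalities, and every pair occurs in one of them. All are tight at every $d^\delta$.

Conversely, let $d$ satisfy (2) and be tight on $\mathcal I$. By item 2 and Lemma 2.3, applied to adjacent triples, all edges of the blown-up tree have equal length. The other distances in $W$ are sums of these lengths along shortest paths. So $d$ is a multiple of the intended metric on $W$, and the perimeter equation makes the factor 1.

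By item 3 and Lemma 2.3, all distances between hubs are the intended ones times a common factor. Items 3 and 4 extend this to the pairs of a hub and a vertex, and to the non-edges. The non-edge $o'o''$ lies in $W$, so this factor is also 1.

The edges $oo'$ and $oo''$ lie in $W$ and thus have their prescribed values. By (2) and item 1, the values of $d$ on the edges define a solution $\delta$. Then $d=d^\delta$ on $U$ and on $W$, and item 5 gives equality on the remaining pairs. □

*Proof of Theorem 3.1* Compose the bijections of Lemmas 3.3, 3.6 and 3.7. Let $e_j$ be a port that holds $\hat y_j$. By (6), formula (4) holds with $\lambda=63/\eta$ and $\mu_j=8/\eta+3\varphi_1(e_j)$.

The walks have total length $\mathcal O(N^2)$ by Lemma 3.4(b), and Lemma 2.2 takes $\mathcal O(N^2)$ steps. Every other part of the construction lists $\mathcal O(N^2)$ objects with $\mathcal O(\log N)$ bits each. So the running time is $\tilde{\mathcal O}(\Lambda)$. □

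## 4 Complexity of the closure bound

**Theorem 4.1** *Given $M$, $b$ and $\beta$, one can compute in time $\tilde{\mathcal O}(\Lambda)$ an integer $z_0$ and an instance of the BoxQP with $n=\mathcal O(\sqrt\Lambda)$ variables, zero diagonal, complete graph, and integer coefficients of absolute value $\mathcal O(n^2)$, such that:*

*(a) $z^\bullet\ge z_0$, with equality if and only if $P\neq\emptyset$;*

*(b) if a point of $\mathrm{CG}(K_n)$ has objective value at most $z_0+\varepsilon$, then the vector $y$ given by (4) violates no constraint of $P$ by more than $\mathcal O(n^5a^22^\beta\varepsilon)$.*

*Proof* Add up the slacks of the inequalities in $\mathcal I$ one at a time, each with a multiplier from $\{1,2,3,4\}$. Each slack involves three pairs, so the multiplier can be chosen such that none of their three coefficients in the current sum becomes zero. In the final sum $\Phi(d)$, every pair has a non-zero coefficient.

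Call one of the points 0 and substitute $d_{0i}=x_i$ and $d_{ij}=x_i+x_j-2X_{ij}$. This gives

$$\Phi=\sum_{i<j}Q_{ij}X_{ij}+c^Tx-z_0$$

with all $Q_{ij}\neq0$ and all coefficients $\mathcal O(|\mathcal I|)$. The function $\Phi$ is nonnegative on the closure and vanishes exactly on $F$. This proves (a).

In (b), every inequality of $\mathcal I$ has slack at most $\varepsilon$. We follow the errors through the linear deductions of Sect. 3.

The space $W$, a copier, and the device for (8) have constant size, so their conclusions hold up to $\mathcal O(\varepsilon)$. Halving also halves the previous error, so the values $2^{-r}$ are correct up to $\mathcal O(\varepsilon)$. The multiples of $\eta$ are then correct up to $\mathcal O(N\varepsilon)$. Hence each of the $\mathcal O(N^2)$ requirements (7) holds up to $\mathcal O(N\varepsilon)$.

Define $\sigma$ by (6). Two ports joined by a chain of links differ by at most $\varepsilon'=\mathcal O(N^3\varepsilon/\eta)=\mathcal O(n^5\varepsilon)$. The gates and the three prescribed port values also hold up to $\mathcal O(\varepsilon')$. Give each variable the value of one of its ports, using $e_j$ for $\hat y_j$. By the redundant gates, all its ports agree with this value up to $\mathcal O(\varepsilon')$. So every constraint of the list holds up to $\mathcal O(\varepsilon')$.

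It follows that $t_r=2^{-r}\pm\mathcal O(\varepsilon')$, and that a product $|g|v$ is computed up to $\mathcal O(|g|\varepsilon')$. Thus $\hat y$ satisfies the scaled bounds and equations up to $\mathcal O(a\varepsilon')$. Multiplying by $2^{\beta+\kappa}\le2a\,2^\beta$ proves (b). □

**Corollary 4.2** *Let $\theta\ge2$, and consider instances of the BoxQP with zero diagonal and integer coefficients of absolute value $\mathcal O(n^2)$.*

*(a) If $z^\bullet$ can be computed in time $\mathcal O(n^\theta)$, then the feasibility of $My=b$, $y\ge0$ can be decided in time $\tilde{\mathcal O}(L^{\theta/2})$.*

*(b) Suppose that a point of the closure of value at most $z^\bullet+\varepsilon$ can be found in time $n^\theta\log^{\mathcal O(1)}(n/\varepsilon)$ for $0<\varepsilon<1$. Then for $P\neq\emptyset$, a vector that violates no constraint of $P$ by more than $\varepsilon$ can be found in time $\Lambda^{\theta/2}\log^{\mathcal O(1)}(\Lambda a2^\beta/\varepsilon)$.*

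*Proof* Apply Theorem 4.1. For (a), take $\beta=L$ and use Remark 2.1. □

Linear optimization is covered by applying the reduction to the primal-dual optimality system. We turn to the vertices of the closure and to the optimality of Theorem 3.1.

**Corollary 4.3** *(a) The largest denominator of a coordinate of a vertex of $\mathrm{MET}_n$, and of $\mathrm{CG}(K_n)$, is $2^{\Theta(n^2)}$. More precisely, there is a constant $c_0>0$ such that, for large $n$, every positive integer $q\le2^{c_0n^2}$ divides such a denominator of $\mathrm{MET}_n$.*

*(b) There are polytopes $\{y\geq0\mid My=b\}$ of arbitrarily large encoding length $L$ that are affinely isomorphic to a face of $\mathrm{MET}_n$ only if $n=\Omega(\sqrt L)$.*

*Proof* (a) Each inequality (2) and (3) has three coefficients $\pm1$. By Hadamard's inequality, all denominators are at most $\Delta=3^{n(n-1)/4}$.

For the lower bound, apply Theorem 3.1 to the equation $qy=1$ with $\beta=0$. Here $L=\log q+\mathcal O(1)$, and $F$ is a vertex. By (4), the number $1/q$ is an integer multiple of $d_{e_1}$ minus an integer. So $q$ divides the denominator of $d_{e_1}$. This vertex persists in all larger metric polytopes. The substitution in Sect. 2 transfers both bounds to $\mathrm{CG}(K_n)$.

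(b) Consider the trapezoid $0\le y_1\le1$, $0\le y_2\le1+(2^r-1)y_1$. With two slack variables it has $L=r+\mathcal O(1)$. Its parallel sides have length ratio $2^r$, which is an affine invariant. Corresponding coordinates of two vertices of $\mathrm{MET}_n$ differ by at most 1, and by at least $\Delta^{-2}$ if they differ at all. Hence $2^r\le\Delta^2$. □

## 5 Sparse instances

The formulation of [12] is smallest for sparse $Q$. The closure is universal in that case as well, by a much simpler construction.

**Theorem 5.1** *Given $M$, $b$ and $\beta$, one can compute in time $\tilde{\mathcal O}(\Lambda)$ a graph $G$ with $\mathcal O(\Lambda)$ vertices and maximum degree at most seven such that $P$ is affinely isomorphic to a face of $\mathrm{CG}(G)$. One can also compute an integer $z_0$ and an instance of the BoxQP on $G$, with integer coefficients in $[-5,5]$, such that $z^\bullet=z_0$ if and only if $P\neq\emptyset$.*

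*Proof* Make $X_{uv}\ge0$ tight on all edges, and put $\sigma_v=6x_v-2$. For a triangle with three $A$-edges, (1) then reads $\sigma_u+\sigma_v+\sigma_w\le0$. We call the triangle *tight* if we require equality. A $K_4$ with four tight triangles forces $\sigma=0$ on its vertices.

A *wire* is a path with four or five edges and new inner vertices. Each of its edges forms a tight triangle with a vertex of its own new tight $K_4$. So the two ends of a wire carry equal values if it has four edges, and opposite values if it has five.

Take the list of Lemma 3.3. For each gate $u+v=w$ or $u+v\ge w$, take a triangle whose vertices stand for $-u$, $-v$ and $w$, and make it tight if the gate is an equation. Add a tight $K_4$ with one vertex standing for $\mathbf 0$. Add an edge $st$ with both ends standing for $\mathbf 1$, and make its McCormick inequality $X_{st}\ge x_s+x_t-1$ tight, so that $\sigma_s+\sigma_t=2$. Finally, chain all vertices that stand for one variable or its negative by wires of the appropriate parity. All degrees are at most seven. Every point of the resulting face gives a solution of the list and is determined by it.

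Conversely, a solution of the list gives a point with $X=0$ and $\frac16\le x_v\le\frac12$ for all $v$. It satisfies the McCormick inequalities, and we check (1).

On a path edge of a wire, both $w^A$ and $w^B$ are at least $\frac13$. On the other two edges of its triangle, both are at least $\frac16$. So (1) holds for every cycle that runs through a whole wire. Every other cycle lies in a $K_4$, where all weights are at least $\frac13$, or is one of the triangles above. For a triangle with three $A$-edges, (1) holds by construction. If $uv$ is the only $A$-edge of a triangle $uvw$, the left-hand side is $1+2x_w\ge1$.

For the objective, add up the slacks of the tight inequalities, writing the slack of a triangle as $1-\sum x+\sum X$. Every edge gets a coefficient in $\{1,2,3\}$, and every vertex gets one in $[-5,0]$. □

## 6 Conclusion

One round of Chvátal–Gomory cuts turns the McCormick relaxation from a flow problem into a universal linear program. For dense instances, the closure in $n$ variables contains all polytopes in standard form up to encoding length $\Theta(n^2)$ as faces, and no larger order is possible. Since the closure is the metric polytope, the same holds for the cycle relaxation of the maximum cut problem.

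Our statements on running time are reductions, not unconditional lower bounds. They concern exact or highly accurate solutions in the worst case, and leave room for fast methods of low accuracy. We also leave open whether the closure bound can conversely be reduced to a few general linear programs of encoding length $\tilde{\mathcal O}(n^2)$.
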